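\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tX}{\widetilde{X}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\cX}{\widetilde{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\Rw}{R_{\mathrm{w}}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\RD}{\mathcal{R}_{\mathrm{D}}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}
\title{Secure and Private Source Coding with a Private Key:\\ Exact Regions, Universal Privacy, and a Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy measurement of a remote source is compressed for a decoder that has side information and shares a rate-limited key with the encoder. Both the measurement and the remote source must be protected from eavesdropping. We show that the region stated for this problem by G\"unl\"u, Schaefer, Boche, and Poor contains tuples that no code achieves, and we determine the true region. The characterization is proved in a stronger form: 1)~it covers any number of eavesdroppers with degraded side information; 2)~one code attains the leakage formula for all remote sources consistent with the measurements, with an exponentially small excess once the key rate is raised by an arbitrarily small amount; 3)~it is exact for every excess-distortion probability $\epsilon<1$, which multiplies the leakage rates by $1-\epsilon$ and changes nothing else; and 4)~outside the region, the probability of meeting the distortion and pointwise leakage constraints decays exponentially. The lossless region follows, and the region for a binary source with erasure channels is given in closed form.
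\end{abstract}

\section{Introduction}\label{sec:intro}
A node that describes its measurements over a public link can shorten the description if the receiver holds correlated data \cite{SW,WZ}. The same data can keep part of the measurements from an eavesdropper. This was studied for lossless reconstruction in \cite{PR,GEP}, the second of which also discusses several eavesdroppers, and the lossy region was found in \cite{VP}. A private key is a second resource for secrecy \cite{Yamamoto,SC}. Ghourchian \emph{et al.} \cite{GSOS} combined the two resources and found the exact region when the sequence to be protected is the encoder's own observation.

Measurements are often correlated because they are noisy versions of one remote source, which may itself need protection. Without a key, the optimal leakage about such a source is given by Kittichokechai and Caire \cite[Corollary~2]{KC}. G\"unl\"u, Schaefer, Boche, and Poor \cite{GSBP} posed the problem with a key and two constraints, one on the \emph{secrecy leakage} about the encoder's observation and one on the \emph{privacy leakage} about the remote source; see also the journal version \cite{GSBPj}. Their main result \cite[Theorem~1]{GSBP} is a single-letter region for one eavesdropper, one known remote source, and expected distortion. We show that its inequalities are necessary but not sufficient.

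Two further questions arise in this model. First, no terminal observes the remote source, and many different remote sources explain the same measurement statistics. One would like a code that does not depend on which explanation is right. Second, one would like to know what is gained by letting the decoder fail with a fixed probability. Without leakage constraints nothing is gained, by the strong converse for Wyner--Ziv coding \cite{Oohama,TW,Watanabe}. A strong converse for lossless encryption without side information is proved in \cite{OS}; see also \cite{Cao} for recent second-order work involving distortion and secrecy. We know of no such result for the model of \cite{GSBP}, or for its special cases in \cite{GSOS,KC}.

We determine the exact region for every excess-distortion probability, for any finite family of remote sources, and for any degraded chain of eavesdroppers (Theorem~\ref{thm:region}). We then characterize the leakage about all remote sources at once, which also gives the least key rate for strong privacy (Theorem~\ref{thm:universal}), and we prove an exponential strong converse (Theorem~\ref{thm:strong}). An erasure example is solved in closed form. It contradicts \cite[Theorem~1]{GSBP} and shows that secrecy and privacy compete for the key.

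\section{System Model}\label{sec:model}
All alphabets are finite and logarithms are to base $2$. We write $[a]^+=\max\{a,0\}$, $h(\cdot)$ for the binary entropy function, and $\KL(\cdot\|\cdot)$ for relative entropy.

The encoder observes $\tX^n$, the decoder observes $Y^n$, and eavesdropper $j\in[1:m]$ observes $Z_j^n$. We assume that $Z_j$ is a function of $Z_{j+1}$. This covers every degraded chain: if each $Z_j$ is obtained from $Z_{j+1}$ through a channel, then replacing $Z_j$ by $(Z_1,\dots,Z_j)$ does not change the leakages below. No order is assumed between $Y$ and the $Z_j$.

A \emph{remote source} is any finite random variable $X$, jointly distributed with the measurements, such that
\begin{align}
\tX-X-(Y,Z_m)\label{eq:remote}
\end{align}
is a Markov chain. In particular, $\tX$ is a remote source. Let $\mathcal F$ be a finite family of jointly distributed remote sources that are to be protected. The measurements and remote sources are jointly i.i.d.\ over time.

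In a code of length $n$ and key rate $R_0$, the encoder and decoder share a string $K$ of $\lfloor nR_0\rfloor$ uniform bits that is independent of all these sequences. The encoder, which may randomize as it does in the proofs in \cite{GSBP,GSOS}, maps $(\tX^n,K)$ to a public message $W\in\mathcal W$. The decoder computes $\hX^n$ from $(W,K,Y^n)$. The distortion is $d(\tX^n,\hX^n)=\frac1n\sum_i d(\tX_i,\hX_i)$, where $0\le d\le d_{\max}$. We write $\bL=(L_{j,X})_{j\in[1:m],X\in\mathcal F}$ for a vector of leakage rates.

\begin{definition}\label{def:lossy}
Fix $R_0\ge0$. The \emph{lossy region} $\RD$ consists of the tuples $(\Rw,\bL,D)$ such that, for each $\delta>0$, some code of key rate $R_0$ and length $n\ge1/\delta$ satisfies
\begin{align}
\log|\mathcal W|&\le n(\Rw+\delta)&&\text{(storage)}\label{eq:storage}\\
I(X^n;W|Z_j^n)&\le n(L_{j,X}+\delta),\quad j\in[1:m],\ X\in\mathcal F&&\text{(leakage)}\label{eq:leakage}\\
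\E\, d(\tX^n,\hX^n)&\le D+\delta&&\text{(distortion).}\label{eq:distortion}
\end{align}
For $0\le\epsilon<1$, the region $\RD(\epsilon)$ is defined with \eqref{eq:distortion} replaced by $\Pr[d(\tX^n,\hX^n)>D+\delta]\le\epsilon+\delta$.\hfill$\lozenge$
\end{definition}

\begin{definition}\label{def:lossless}
For $0\le\epsilon<1$, the \emph{lossless region} $\mathcal R(\epsilon)$ of pairs $(\Rw,\bL)$ is defined with \eqref{eq:distortion} replaced by $\Pr[\hX^n\ne\tX^n]\le\epsilon+\delta$.\hfill$\lozenge$
\end{definition}

The model of \cite{GSBP} is the case $m=1$, $Z_1=Z$, and $\mathcal F=\{\tX,X\}$, with secrecy leakage rate $\Rs=L_{1,\tX}$ and privacy leakage rate $R_\ell=L_{1,X}$. The condition $n\ge1/\delta$ is absent from \cite{GSBP}. It has no effect on $\RD$, because our converse for $\RD$ holds at every length.

\section{Secure and Private Source Coding Regions}\label{sec:regions}
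\subsection{Lossy Source Coding}
An \emph{auxiliary chain} consists of a channel from $\tX$ to finite random variables $(V_1,\dots,V_m,U)$, such that $V_1-\cdots-V_m-U-\tX$ is a Markov chain, and a reconstruction function $g(U,Y)$. Given $\tX$, these variables are independent of the other measurements and of all remote sources. For a remote source $X$, define
\begin{align}
\Lambda_j(X)&=I(V_j;X|Z_j)+I(V_m;X|Y,V_j)+\big[I(U;X|Y,V_m)-R_0\big]^+\label{eq:Lambda}\\
&=I(V_j;Y)-I(V_j;Z_j)+\max\big\{I(V_m;X|Y),\ I(U;X|Y)-R_0\big\}.\label{eq:Lambda2}
\end{align}
The two forms agree by the chain rule and \eqref{eq:remote}. Let $\mathcal R^*$ be the set of tuples that satisfy, for some auxiliary chain,
\begin{align}
\Rw\ge I(U;\tX|Y),\qquad D\ge\E\, d(\tX,g(U,Y)),\label{eq:WZ}
\end{align}
and $L_{j,X}\ge\Lambda_j(X)$ for all $j\in[1:m]$ and $X\in\mathcal F$. Our main result, proved in Section~\ref{sec:proofmain}, is the following.

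\begin{theorem}\label{thm:region}
For every $R_0\ge0$ we have $\RD=\mathcal R^*$, and for every $0\le\epsilon<1$,
\begin{align}
\RD(\epsilon)=\big\{(\Rw,(1-\epsilon)\bL,D):(\Rw,\bL,D)\in\mathcal R^*\big\}.\label{eq:epsregion}
\end{align}
It suffices to take $|\mathcal V_j|\le\nu^j$ and $|\mathcal U|\le\nu^{m+1}$, where $\nu=|\cX|+m+2|\mathcal F|+2$.
\end{theorem}

\begin{corollary}\label{cor:original}
In the model of \cite{GSBP}, a tuple $(\Rw,\Rs,R_\ell,D)$ belongs to $\RD(\epsilon)$ if and only if, for some $V-U-\tX-X-(Y,Z)$ and some $g$, it satisfies \eqref{eq:WZ} and
\begin{align}
\Rs&\ge(1-\epsilon)\Big(I(V;\tX|Z)+\big[I(U;\tX|Y,V)-R_0\big]^+\Big),\label{eq:Rs}\\
R_\ell&\ge(1-\epsilon)\Big(I(V;X|Z)+\big[I(U;X|Y,V)-R_0\big]^+\Big).\label{eq:Rl}
\end{align}
Moreover, $\RD=\RD(0)$.
\end{corollary}

Under expected distortion, \eqref{eq:WZ} and \eqref{eq:Rs} alone give the region of \cite{GSOS}, while \eqref{eq:WZ} and \eqref{eq:Rl} with $R_0=0$ give that of \cite[Corollary~2]{KC} for this model. The two leakages stop decreasing at different key rates, $I(U;\tX|Y,V)$ and $I(U;X|Y,V)$. Without side information, a threshold of the second kind appears in the noisy-disclosure problem of Schieler and Cuff \cite{SC}.

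The next theorem, proved in Section~\ref{sec:proofuniversal}, does not refer to $\mathcal F$. It identifies the functions $X\mapsto\Lambda_j(X)$ as the best possible leakage profiles over the infinite class of all remote sources.

\begin{theorem}\label{thm:universal}
Fix $R_0\ge0$.

(a) For every auxiliary chain and $\delta>0$, there is $c>0$ such that, for all large $n$, one code of key rate $R_0+\delta$ satisfies
\begin{align}
&\log|\mathcal W|\le n\big(I(U;\tX|Y)+\delta\big),\qquad
\Pr\big[d(\tX^n,\hX^n)>\E\, d(\tX,g(U,Y))+\delta\big]\le2^{-cn},\nonumber\\
&I(X^n;W|Z_j^n)\le n\Lambda_j(X)+2^{-cn}\label{eq:universal}
\end{align}
for all $j$ and all remote sources $X$, whatever their alphabet sizes. If $g(U,Y)=U=\tX$, one can also require $\Pr[\hX^n\ne\tX^n]\le2^{-cn}$.

(b) Consider any code of any length $n$ whose key is independent of the sources and satisfies $H(K)\le nR_0$, but need not be uniform. There is one auxiliary chain such that $\log|\mathcal W|\ge nI(U;\tX|Y)$, $\E\, d(\tX^n,\hX^n)=\E\, d(\tX,g(U,Y))$, and $I(X^n;W|Z_j^n)\ge n\Lambda_j(X)$ for all $j$ and all remote sources $X$.
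\end{theorem}

Strong privacy is obtained in \cite{GSBP} by encrypting the whole message, at key rate $I(U;\tX|Y)$. By \eqref{eq:Rl}, $R_\ell=0$ is possible exactly when some chain satisfying \eqref{eq:WZ} has $I(V;X|Z)=0$ and $I(U;X|Y,V)\le R_0$. By \eqref{eq:universal}, any larger key rate then makes the unnormalized privacy leakage exponentially small.

The factor $1-\epsilon$ in \eqref{eq:epsregion} appears because mutual information is an average; a similar effect is known for the wiretap channel \cite{GW}. The quantity being averaged is the \emph{pointwise leakage}
\begin{align*}
\imath_{j,X}=\log\frac{P(W|X^n,Z_j^n)}{P(W|Z_j^n)},
\end{align*}
and for it a full strong converse holds. Let $\mathbf 1$ be the all-ones vector.

\begin{theorem}\label{thm:strong}
There is $c>0$, depending only on the alphabet sizes and $d_{\max}$, with the following property. Let $0<\Delta\le1$ and $(\Rw,\bL,D)+\Delta\mathbf 1\notin\RD$. Then for every $n$, every code of key rate $R_0$ with $\log|\mathcal W|\le n\Rw$ satisfies
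\begin{align}
\Pr\Big[d(\tX^n,\hX^n)\le D\ \text{ and }\ \imath_{j,X}\le nL_{j,X}\text{ for all }j\text{ and }X\in\mathcal F\Big]\le2^{-cn\Delta^7}.\label{eq:strong}
\end{align}
\end{theorem}

At an interior point of $\RD$, repeated use of one good code makes this probability tend to one, by the law of large numbers. We do not claim that the power of $\Delta$ is optimal.

\subsection{Lossless Source Coding}
\begin{corollary}\label{cor:lossless}
A pair $(\Rw,\bL)$ belongs to $\mathcal R(\epsilon)$ if and only if $\Rw\ge H(\tX|Y)$ and, for some $V_1-\cdots-V_m-\tX$ and all $j$ and $X\in\mathcal F$,
\begin{align*}
L_{j,X}\ge(1-\epsilon)\Big(I(V_j;X|Z_j)+I(V_m;X|Y,V_j)+\big[I(\tX;X|Y,V_m)-R_0\big]^+\Big).
\end{align*}
\end{corollary}

\begin{IEEEproof}
For achievability, apply the argument of Section~\ref{sec:achmain} with $U=\tX$ and the block error bound in Theorem~\ref{thm:universal}(a). Conversely, if $(\Rw,\bL)\in\mathcal R(\epsilon)$, then $(\Rw,\bL,0)\in\RD(\epsilon)$ for Hamming distortion. Theorem~\ref{thm:region} provides a chain with $\tX=g(U,Y)$. For this chain, $I(U;\tX|Y)=H(\tX|Y)$ and $I(U;X|Y,V_m)=I(U,\tX;X|Y,V_m)=I(\tX;X|Y,V_m)$.
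\end{IEEEproof}

\section{Binary Sources and Erasure Channels}\label{sec:example}
We evaluate Corollary~\ref{cor:original} for a uniform bit $\tX$ under Hamming distortion. Let $X$ equal $\tX$ with probability $p_x$ and be erased otherwise. Let $Y$ and $Z$ be obtained from $X$ by further erasures, so that they are unerased with probabilities $p_y,p_z\le p_x$, where $p_y<1$. All erasures are independent of $\tX$.

\begin{lemma}\label{lem:erasure}
Let $0\le D\le(1-p_y)/2$ and $r=1-h\big(D/(1-p_y)\big)$. Then $(\Rw,\Rs,R_\ell,D)\in\RD(\epsilon)$ if and only if $\Rw\ge(1-p_y)r$ and, for some $v\in[0,r]$,
\begin{align*}
\Rs&\ge(1-\epsilon)\big((1-p_z)v+[(1-p_y)(r-v)-R_0]^+\big),\\
R_\ell&\ge(1-\epsilon)\big((p_x-p_z)v+[(p_x-p_y)(r-v)-R_0]^+\big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Put $u=I(U;\tX)$ and $v=I(V;\tX)\le u$. An erasure channel multiplies each of these mutual informations by its probability of not erasing. Hence the rate bounds of Corollary~\ref{cor:original} are the stated ones with $u$ in place of $r$. The erasure of $Y$ is independent of $(U,\tX)$, so the distortion bound implies that $\tX$ can be guessed from $U$ with error probability at most $D/(1-p_y)$. Fano's inequality gives $u\ge r$. Replacing $(u,v)$ by $(r,\min\{v,r\})$ increases none of the bounds, which proves necessity.

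For sufficiency, let $U$ be the output of a binary symmetric channel with crossover probability $D/(1-p_y)$, and let $V$ be a suitably erased version of $U$. Let $g$ return $Y$ if it is unerased, and $U$ otherwise.
\end{IEEEproof}

If $p_z<p_x$, the key-rate threshold for strong privacy is therefore $(p_x-p_y)r$. This can be an arbitrarily small fraction of the rate $(1-p_y)r$ needed to encrypt the whole message.

We now compare with \cite[Theorem~1]{GSBP}. With a constant time-sharing variable and $R_0<I(U;\tX|Y,V)$, that theorem asserts the achievability of \eqref{eq:WZ} together with
\begin{align}
\Rs=I(U;\tX|Z)+R'-R_0,\qquad R_\ell=I(U;X|Z)+R'-R_0,\label{eq:claimed}
\end{align}
where $R'=\min\{0,\,I(U;Z|V)-I(U;Y|V)\}$. Take
\begin{align*}
p_x=\tfrac12,\qquad p_z=\tfrac14,\qquad p_y=0,\qquad R_0=\tfrac14,\qquad D=0.
\end{align*}
For $\epsilon=0$, the bounds in Lemma~\ref{lem:erasure} are $\frac34v+[\frac34-v]^+$ and $\frac14v+[\frac14-\frac12v]^+$. Both decrease for $v\le\frac12$ and both increase for $v\ge\frac34$. In between they equal $\frac34-\frac14v$ and $\frac14v$. Thus the section of $\RD$ at $D=0$ is
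\begin{align}
\Rw\ge1,\qquad\Rs\ge\tfrac9{16},\qquad R_\ell\ge\tfrac18,\qquad\Rs+R_\ell\ge\tfrac34.\label{eq:true}
\end{align}
The sum constraint is active, so the two leakages cannot be minimized together.

With $U=\tX$ and $V$ constant, \eqref{eq:claimed} gives $(\Rs,R_\ell)=(\frac12,0)$, which violates every leakage bound in \eqref{eq:true}. Removing the minimum with $0$ from $R'$ does not repair the statement: $U=\tX$ and $I(V;\tX)=\frac58$ would then give $R_\ell=\frac3{32}<\frac18$. The step that fails is the first equality in \cite[Eqs.~(63) and (69)]{GSBP}, where encrypting $nR_0$ bits is taken to lower each leakage by $nR_0$. The reduction can be smaller, since those bits may be partly known to the eavesdropper or partly independent of $X^n$. The expressions in \eqref{eq:claimed}, and those given in \cite{GSBP} for larger $R_0$, never exceed the right-hand sides of \eqref{eq:Rs} and \eqref{eq:Rl} at $\epsilon=0$. They therefore remain valid lower bounds.

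\section{Proof for Theorem~\ref{thm:universal}}\label{sec:proofuniversal}
\subsection{Achievability Proof for Theorem~\ref{thm:universal}}
We use a superposition code with the likelihood encoder of \cite{SCP}, and keep every estimate uniform in the remote source.

Let $V_0$ be constant and $V_{m+1}=U$. Replacing each $V_l$ by $(V_1,\dots,V_l)$ changes neither \eqref{eq:Lambda2} nor \eqref{eq:WZ}, so we assume that $V_{l-1}$ is a function of $V_l$. Put $\eta=\min\{1,\delta\}/(2m+4)$. The symbol $\xi_n$ denotes a quantity, not always the same, that is at most $2^{-cn}$ for $n\ge n_0$. Here $c>0$ and $n_0$ do not depend on the remote source, or on the variable $T$ in the next two lemmas.

The first lemma is a uniform version of superposition soft covering \cite{Cuff}, proved by the usual argument with Jensen's inequality; cf.\ \cite{Hayashi}.

\begin{lemma}\label{lem:cover}
Let $T$ be a finite random variable jointly distributed with $U$, and let $0\le j\le m$. Draw a root $V_j^n\sim P_{V_j}^n$. For $l=j+1,\dots,m+1$, give each node of level $l-1$ a set of $N_l$ children, drawn conditionally independently through $P^n_{V_l|V_{l-1}}$. Let $\overline Q$ be the average of $P_{T|U}^n(\cdot|u^n)$ over the leaves $u^n$. Suppose that $a\ge0$ and
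\begin{align}
\log(N_{j+1}\cdots N_l)\ge n\big(I(V_l;T|V_j)-a+\eta\big),\qquad j<l\le m+1.\label{eq:covercond}
\end{align}
Then $\E\,\KL\big(\overline Q\,\big\|\,P_{T|V_j}^n(\cdot|V_j^n)\big)\le na+\xi_n$.
\end{lemma}

\begin{IEEEproof}
By symmetry, the expected divergence equals $\E\log\big(\overline Q(T^n)/P^n_{T|V_j}(T^n|V_j^n)\big)$, where $T^n$ is generated from the first leaf. Condition on $T^n$ and on the path $V_j^n,\dots,V_{m+1}^n$ to that leaf. For a leaf $u^n$ that shares this path exactly up to level $l$, the conditional mean of $P_{T|U}^n(T^n|u^n)$ is $P_{T|V_l}^n(T^n|V_l^n)$. For $l>j$, such leaves form a fraction at most $1/(N_{j+1}\cdots N_l)$ of all leaves.

Let $\sigma_l=\log\big(P_{T|V_l}(T|V_l)/P_{T|V_j}(T|V_j)\big)$, which has mean $I(V_l;T|V_j)$. Let $S_l$ be the sum of its $n$ i.i.d.\ copies along the path. For $0<\rho\le\frac12$,
\begin{align}
\E\,\KL\big(\overline Q\,\big\|\,P_{T|V_j}^n(\cdot|V_j^n)\big)
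&\overset{(a)}{\le}\E\log\Big(1+\sum_{l>j}\frac{2^{S_l}}{N_{j+1}\cdots N_l}\Big)\nonumber\\
&\overset{(b)}{\le}na+\E\log\Big(1+\sum_{l>j}2^{S_l-\E S_l-n\eta}\Big)\nonumber\\
&\overset{(c)}{\le}na+\frac1{\rho\ln2}\sum_{l>j}\E\,2^{\rho(S_l-\E S_l-n\eta)},\label{eq:coverchain}
\end{align}
where $(a)$ is Jensen's inequality, $(b)$ uses \eqref{eq:covercond} and $a\ge0$, and $(c)$ uses $\rho\ln(1+\sum_l x_l)\le\ln(1+\sum_l x_l^\rho)\le\sum_l x_l^\rho$.

Whatever $T$ is, $\E\,2^{-\sigma_l}\le1$ and $\E\,2^{\sigma_l}\le\E[1/P_{V_l|V_j}(V_l|V_j)]\le|\mathcal U|$. For real $t$, Taylor's theorem gives
\begin{align*}
e^{\rho t}\le1+\rho t+\tfrac12\rho^2t^2e^{|t|/2}\le1+\rho t+4\rho^2e^{|t|}.
\end{align*}
With $t=\sigma_l\ln2$, this yields $\E\,2^{\rho(\sigma_l-\E\sigma_l)}\le e^{8|\mathcal U|\rho^2}\le2^{12|\mathcal U|\rho^2}$. Choose $\rho=\eta/(24|\mathcal U|)$. Each expectation in the last line of \eqref{eq:coverchain} is then at most $2^{-n\rho\eta/2}$.
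\end{IEEEproof}

The second lemma approximates all channels from $\tX$ by finitely many. Put $\alpha=|\cX|$.

\begin{lemma}\label{lem:net}
For each integer $q\ge3$, there is a set $\mathcal N_q$ of channels from $\cX$, with $\log|\mathcal N_q|=O(q^\alpha\log q)$, that has the following property. For every channel $P_{T|\tX}$ with a finite output alphabet, some $P_{T'|\tX}\in\mathcal N_q$ satisfies
\begin{align*}
|I(W;T^n)-I(W;T'^n)|=O\big(n(\log q)/q\big)
\end{align*}
for all $n$ and all $W$ generated from $\tX^n$ by a random map. The implied constants depend only on $\alpha$.
\end{lemma}

\begin{IEEEproof}
Let $\overline T=\big(\lfloor qP_{\tX|T}(x|T)\rfloor\big)_{x\in\cX}$, which lies in a fixed set of size $s=(q+1)^\alpha$. The conditional laws of $\tX$ given $T$ and given $\overline T$ differ by at most $1/q$ in each coordinate. Their entropies therefore differ by at most $\alpha(\log q)/q$, and
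\begin{align*}
0\le I(W;T^n)-I(W;\overline T^n)=I(W;T^n|\overline T^n)\le nI(\tX;T|\overline T)\le n\alpha(\log q)/q.
\end{align*}
Round each row of $P_{\overline T|\tX}$ to a distribution whose entries are multiples of $1/(qs)$, moving it by at most $1/q$ in total variation. This gives one of at most $(qs+1)^{\alpha s}$ channels $P_{T'|\tX}$. The outputs can be coupled letter by letter so that $\Pr[T'\ne\overline T]\le1/q$. By Fano's inequality, $H(T'|\overline T)$ and $H(\overline T|T')$ are at most $h(1/q)+(\log s)/q$. Hence $|I(W;\overline T^n)-I(W;T'^n)|$ is at most $n$ times this number.
\end{IEEEproof}

\textbf{Code Construction}: For $l\in[1:m+1]$, put
\begin{align*}
b_l=I(V_l;Y|V_{l-1}),\qquad r_l=I(V_l;\tX|Y,V_{l-1}),
\end{align*}
so that $b_l+r_l=I(V_l;\tX|V_{l-1})$. Put $\kappa_l=0$ for $l\le m$ and $\kappa_{m+1}=\min\{R_0,r_{m+1}\}$. The index $M_l=(B_l,E_l,C_l)$ of layer $l$ consists of three bit strings:
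\begin{align*}
B_l&:\ \lfloor n[b_l-\eta]^+\rfloor\text{ bits, not sent};\\
E_l&:\ \lceil n(\kappa_l+2\eta)\rceil+1\text{ bits, sent encrypted};\\
C_l&:\ \lceil n(r_l-\kappa_l)\rceil\text{ bits, sent in the clear}.
\end{align*}
Thus $(B_l,E_l)$ has at least $n(b_l+\kappa_l+\eta)$ bits, and $M_l$ has at least $n(b_l+r_l+\eta)$ bits. The codebook $\mathcal C$ is a random tree as in Lemma~\ref{lem:cover} with $j=0$, whose children at level $l$ are indexed by $M_l$.

For a fixed codebook, define an idealized law $Q$. Under $Q$, the index $M=(M_1,\dots,M_{m+1})$ and the key are independent and uniform. The sequence $\tX^n$ is generated from the leaf $M$ through $P^n_{\tX|U}$, and all other source sequences are generated from $\tX^n$ as in the model.

The actual encoder draws $M$ from $Q_{M|\tX^n}$, chosen arbitrarily where it is undefined. Its message $W$ consists of all the $C_l$ and of $(E_1,\dots,E_{m+1})$ added modulo $2$ to key bits. The resulting law $P$ differs from $Q$ only in the marginal of $\tX^n$. Hence their total variation distance $\tau$ is the same for every remote source. Lemma~\ref{lem:cover} with $T=\tX$, $j=0$, and $a=0$, followed by Pinsker's inequality, gives $\E_{\mathcal C}\,\tau\le\xi_n$.

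\textbf{Communication and Key Rates}: Since $\sum_lr_l=I(U;\tX|Y)$, the message has at most $n(I(U;\tX|Y)+2(m+1)\eta)+O(1)$ bits. At most $n(R_0+2(m+1)\eta)+O(1)$ key bits are used.

\textbf{Distortion}: The decoder removes the key and finds $B_1,\dots,B_{m+1}$ in turn. At layer $l$, given the decoded parent $v_{l-1}^n$, it looks for the unique $B_l$ whose codeword $v_l^n$ satisfies
\begin{align*}
\frac{P^n_{Y|V_l}(Y^n|v_l^n)}{P^n_{Y|V_{l-1}}(Y^n|v_{l-1}^n)}\ge2^{n(b_l-\eta/2)}.
\end{align*}
It then applies $g$ letter by letter. Under $Q$ averaged over $\mathcal C$, the selected path and the sources are jointly i.i.d.\ with the law of the auxiliary chain. By Hoeffding's inequality, with probability at least $1-\xi_n$ this path passes all tests and gives distortion at most $\E\,d(\tX,g(U,Y))+\delta$.

A competing child is independent of $Y^n$ given its parent, so its likelihood ratio has mean one. It passes with probability at most $2^{-n(b_l-\eta/2)}$, and there are at most $2^{n(b_l-\eta)}$ competitors. Since $\E_{\mathcal C}\,\tau\le\xi_n$, the excess-distortion probability $e(\mathcal C)$ under $P$ satisfies $\E_{\mathcal C}\,e(\mathcal C)\le\xi_n$. In the lossless case, correct decoding under $Q$ recovers $\tX^n$ exactly. We then include block errors in $e(\mathcal C)$ and obtain the same bound.

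\textbf{Secrecy and Privacy Leakage}: Fix $j\in[1:m]$ and a remote source $X$. Let $G=(M_1,\dots,M_j,C_{j+1},\dots,C_{m+1})$, and let $V_j^n$ be the level-$j$ codeword that $G$ determines. Then
\begin{align}
I_Q(X^n;W|Z_j^n)&\overset{(a)}{\le}I_Q(X^n;G|Z_j^n)
\overset{(b)}{\le}\E_Q\log\frac{Q(X^n|Z_j^n,G)}{P^n_{X|Z_j}(X^n|Z_j^n)}\nonumber\\
&=\E_Q\log\frac{P^n_{X|Z_jV_j}(X^n|Z_j^n,V_j^n)}{P^n_{X|Z_j}(X^n|Z_j^n)}
+\E_Q\log\frac{Q(X^n|Z_j^n,G)}{P^n_{X|Z_jV_j}(X^n|Z_j^n,V_j^n)}\nonumber\\
&\overset{(c)}{\le}\E_Q\log\frac{P^n_{X|Z_jV_j}(X^n|Z_j^n,V_j^n)}{P^n_{X|Z_j}(X^n|Z_j^n)}
+\E_Q\,\KL\big(Q_{X^n|G}\,\big\|\,P^n_{X|V_j}(\cdot|V_j^n)\big).\label{eq:leakQ}
\end{align}
Step $(a)$ holds because $G$ contains every $C_l$ and the encrypted bits are independent of $(M,X^n,Z_j^n)$. Step $(b)$ is the nonnegativity of divergence. Step $(c)$ is the chain rule for divergence, since $Z_j^n$ is generated from $X^n$ by the same channel under both laws.

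The first term in \eqref{eq:leakQ} has codebook average $nI(V_j;X|Z_j)$. For the second, note that given $G$ the leaf is uniform on a subtree with root $V_j^n$, whose children at level $l$ are indexed by $(B_l,E_l)$. Apply Lemma~\ref{lem:cover} with $T=X$ and
\begin{align*}
a=I(V_m;X|Y,V_j)+[I(U;X|Y,V_m)-R_0]^+.
\end{align*}
Condition \eqref{eq:covercond} holds because
\begin{align*}
I(V_l;X|V_j)-\sum_{t=j+1}^l(b_t+\kappa_t)=I(V_l;X|Y,V_j)-\kappa_l\le a.
\end{align*}
The last inequality is immediate for $l\le m$. For $l=m+1$, it holds since either $\kappa_{m+1}=R_0$ or $\kappa_{m+1}=I(U;\tX|Y,V_m)\ge I(U;X|Y,V_m)$. Thus $\E_{\mathcal C}I_Q(X^n;W|Z_j^n)\le n\Lambda_j(X)+\xi_n$.

To pass from $Q$ to $P$, we use the bound
\begin{align}
|H_P(W|T)-H_Q(W|T)|\le h(\tau)+\tau\log|\mathcal W|,\label{eq:continuity}
\end{align}
which does not involve the alphabet of $T$. To verify it, couple the two laws so that they agree on an event $\mathcal A$ of probability $1-\tau$. Each conditional entropy then lies between $(1-\tau)H(W|T,\mathcal A)$ and this number plus $h(\tau)+\tau\log|\mathcal W|$. Using \eqref{eq:continuity} with $T=Z_j^n$ and $T=(X^n,Z_j^n)$, and the concavity of $h$, we obtain
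\begin{align}
\E_{\mathcal C}\,I_P(X^n;W|Z_j^n)\le n\Lambda_j(X)+\xi_n.\label{eq:leakP}
\end{align}

\textbf{One Code for All Remote Sources}: We combine Lemma~\ref{lem:net} with Ahlswede's elimination technique \cite{Ahlswede}. For a channel $P_{T|\tX}$, let $f_T(\mathcal C)=I_P(W;T^n)\in[0,n\log\alpha]$. By \eqref{eq:remote}, $I_P(X^n;W|Z_j^n)=f_X(\mathcal C)-f_{Z_j}(\mathcal C)$.

Draw $2^{\lceil n\eta\rceil}$ independent codebooks. Take $q=\lceil2^{n\eta/(4\alpha)}\rceil$, so that $\log|\mathcal N_q|=O(n2^{n\eta/4})$. By Hoeffding's inequality, the sample mean of a given $f_T$, or of $e$, differs from its expectation by more than $2^{-n\eta/4}$ with probability at most $2\exp(-\Omega(2^{n\eta/2}/n^2))$. For large $n$, a union bound gives a list of codebooks with no such deviation for $e$ or for any channel in $\mathcal N_q$. By Lemma~\ref{lem:net}, the sample mean of $f_T$ is then within $\xi_n$ of its expectation for every channel $P_{T|\tX}$.

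The final encoder picks a codebook uniformly from this list and appends its index to the message, at a cost of $\lceil n\eta\rceil$ bits. The index is independent of the sources, so the error probability and the leakages of this code are the sample means. Hence \eqref{eq:leakP} gives \eqref{eq:universal} for all $j$ and $X$ at once. The communication and key rate bounds hold for large $n$ because $(2m+3)\eta<\delta$.\hfill$\blacksquare$

\subsection{Converse Proof for Theorem~\ref{thm:universal}}
The auxiliary variables are those of \cite{KC} with the key added, and the steps are close to the converses in \cite{VP,GSOS,GSBP}. What matters here is that the variables are nested in $j$ and contain no remote source. With $Y^{n\setminus i}=(Y^{i-1},Y_{i+1}^n)$, define
\begin{align}
V_{j,i}=(W,Y_{i+1}^n,Z_j^{i-1}),\qquad U_i=(W,K,Y^{n\setminus i},Z_m^{i-1}).\label{eq:aux}
\end{align}
Let $J$ be uniform on $[1:n]$ and independent of everything else. Put $V_j=(J,V_{j,J})$ and $U=(J,U_J)$, and take the single-letter sources to be the letters at time $J$. Each $V_j$ is a function of the next variable in the list $V_1,\dots,V_m,U$. Also, $U_i-\tX_i-(X_i,Y_i,Z_{m,i})$ is a Markov chain for every remote source $X$. We therefore have an auxiliary chain that does not depend on $X$.

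\textbf{Distortion}: The letter $\hX_J$ is a function $g(U,Y_J)$, so the two expected distortions are equal.

\textbf{Secrecy and Privacy Leakage}: Let $X$ be a remote source, and let $G$ be either $W$ or $(W,K)$. Then
\begin{align*}
I(G;X^n|Y^n)\overset{(a)}{=}\sum_{i=1}^nI(G,X^{i-1},Y^{n\setminus i};X_i|Y_i)
\overset{(b)}{=}\sum_{i=1}^nI(G,X^{i-1},Y^{n\setminus i},Z_m^{i-1};X_i|Y_i).
\end{align*}
Step $(a)$ holds because the sources are i.i.d. Step $(b)$ holds because, by \eqref{eq:remote}, $Z_m^{i-1}$ is independent of $(G,X_i,Y_i^n)$ given $(X^{i-1},Y^{i-1})$. Discarding variables gives
\begin{align}
I(W;X^n|Y^n)\ge nI(V_m;X|Y),\qquad I(W,K;X^n|Y^n)\ge nI(U;X|Y).\label{eq:two}
\end{align}
Since $H(K)\le nR_0$, it follows that
\begin{align}
I(W;X^n|Y^n)\ge n\max\big\{I(V_m;X|Y),\ I(U;X|Y)-R_0\big\}.\label{eq:max}
\end{align}
Next, by the telescoping form of Csisz\'ar's sum identity \cite{CK},
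\begin{align}
I(W;Y^n)-I(W;Z_j^n)&=\sum_{i=1}^n\big[I(W;Z_j^{i-1},Y_i^n)-I(W;Z_j^{i},Y_{i+1}^n)\big]\nonumber\\
&=\sum_{i=1}^n\big[I(V_{j,i};Y_i)-I(V_{j,i};Z_{j,i})\big]=n\big[I(V_j;Y)-I(V_j;Z_j)\big].\label{eq:csiszar}
\end{align}
Because $W-X^n-(Y^n,Z_j^n)$ is a Markov chain, the left-hand sides of \eqref{eq:max} and \eqref{eq:csiszar} add up to $I(X^n;W|Z_j^n)$. By \eqref{eq:Lambda2}, the right-hand sides add up to $n\Lambda_j(X)$.

\textbf{Communication Rate}: The independence of the key and \eqref{eq:two} with $X=\tX$ give
$\log|\mathcal W|\ge I(W;\tX^n|Y^n,K)=I(W,K;\tX^n|Y^n)\ge nI(U;\tX|Y)$.\hfill$\blacksquare$

\section{Proofs for Theorems~\ref{thm:region} and~\ref{thm:strong}}\label{sec:proofmain}
\subsection{Achievability Proof for Theorem~\ref{thm:region}}\label{sec:achmain}
The code of Theorem~\ref{thm:universal}(a) needs at most $n\delta+1$ more key bits than are available. As in \cite{GSOS}, we make the missing bits public: the encoder draws them and appends them to the message. The message length and each leakage grow by at most $n\delta+1$. Since $\delta$ is arbitrary and $d$ is bounded, $\mathcal R^*$ is contained in both $\RD$ and $\RD(0)$.

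For $\epsilon>0$, the encoder sends one special symbol with probability $\epsilon$, independently of the sources and the key. Otherwise it uses the code above. Each leakage is multiplied by $1-\epsilon$, and the error probability grows by at most $\epsilon$. This proves the inclusion $\supseteq$ in \eqref{eq:epsregion}.\hfill$\blacksquare$

\subsection{Converse Proof for Theorem~\ref{thm:region}}
\textbf{Cardinality Bounds}: Take the auxiliary variables nested, as before, and view their values as the nodes of a tree. Each leaf $u$ carries the law $P_{\tX|U=u}$ and the map $g(u,\cdot)$. By \eqref{eq:Lambda2}, the bounds that define $\mathcal R^*$ are determined by $P_{\tX}$ and the $m+2|\mathcal F|+2$ numbers
\begin{align*}
H(Y|V_j)-H(Z_j|V_j),\quad H(X|Y,V_m),\quad H(X|Y,U),\quad H(\tX|Y,U),\quad\E\,d(\tX,g(U,Y)).
\end{align*}
Each is an average over the nodes of one level. Proceed from the root downward. At each node, reweight the children while preserving the conditional law of $\tX$ at that node and the conditional values of all averages over deeper levels. These are at most $\nu-1$ linear constraints, so by Carath\'eodory's theorem at most $\nu$ children need positive weight. This proves the cardinality bounds. By compactness, $\mathcal R^*$ is closed.

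\textbf{Expected Distortion}: Theorem~\ref{thm:universal}(b) and closedness give $\RD\subseteq\mathcal R^*$.

\textbf{Excess Distortion}: Following \cite{GE,TW}, we condition on the event that the code succeeds. This can destroy the Markov property of the variables \eqref{eq:aux}, even approximately. For example, if $Z_j=Y$ is binary and the event fixes the parity of $Y^n$, then $V_{j,i}$ determines $Y_i$. We therefore convert the conditioned code into an ordinary code for the original source. A coupling first restores the source law, but leaves the decoder short of a little information about $Y^n$; a link between strong converses and such low-rate help is developed in \cite{KK}. The encoder does not have this information. We show that it can compensate by disclosing a few of its own letters.

Let $O=(Y,Z_m,(X)_{X\in\mathcal F})$, and let $s$ be the alphabet size of $(\tX,O)$.

\begin{lemma}\label{lem:repair}
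There is a constant $c_0$, depending only on $s$ and $d_{\max}$, with the following property. Let $P$ be the law of $(K,W,\tX^n,O^n)$ under a code of key rate $R_0$. Let $Q$ be any law with $\KL(Q\|P)\le n\gamma$, where $0<\gamma\le\frac1{16}$. Then
\begin{align*}
\Big(\tfrac1n\log|\mathcal W|,\ \big(\tfrac1nI_Q(X^n;W|Z_j^n)\big)_{j,X},\ \E_Q\,d(\tX^n,\hX^n)\Big)+c_0\gamma^{1/7}\mathbf 1\in\mathcal R^*.
\end{align*}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Restoring the source law.} We use Marton's inequality \cite{Marton}: a law $\mu$ and a product law $\pi$ on $n$ coordinates can be coupled so that the expected fraction of unequal coordinates is at most $\sqrt{\KL(\mu\|\pi)/n}$. Since $P=P_KP_{\tX}^nP_{W|K\tX^n}P_{O|\tX}^n$, the chain rule gives
\begin{align*}
\E_Q\,\KL\big(Q_{\tX^n|K}\,\big\|\,P_{\tX}^n\big)\le n\gamma,\qquad
\E_Q\,\KL\big(Q_{O^n|KW\tX^n}\,\big\|\,P_{O|\tX}^n(\cdot|\tX^n)\big)\le n\gamma.
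\end{align*}
Start from $(K,W,\tX^n,O^n)\sim Q$ and use independent randomness for each of the following draws.
\begin{itemize}
\item From $(K,\tX^n)$, draw $\tX'^n$ by Marton's coupling, so that its law given $K$ is $P_{\tX}^n$.
\item From $(K,W,\tX^n,O^n)$, draw $O''^n$ by Marton's coupling, so that its law given $(K,W,\tX^n)$ is $P_{O|\tX}^n(\cdot|\tX^n)$.
\item Put $O_i'=O_i''$ if $\tX_i'=\tX_i$. Otherwise draw $O_i'$ from $P_{O|\tX}(\cdot|\tX_i')$.
\end{itemize}
Given $(K,W,\tX^n,\tX'^n)$, the law of $O'^n$ is $P_{O|\tX}^n(\cdot|\tX'^n)$. Thus the primed sequences have the original i.i.d.\ law and are independent of $K$, and $W-(K,\tX'^n)-O'^n$ is a Markov chain. The conditional law of $W$ given $(K,\tX'^n)$ is therefore a valid encoder for the primed source. Its key may be nonuniform, but $H(K)\le nR_0$.

By Jensen's inequality, the expected fraction of indices with $(\tX_i,O_i)\ne(\tX_i',O_i')$ is at most $p=2\sqrt\gamma\le\frac12$. Put $\phi=h(p)+p\log s$. Fano's inequality and the concavity of $h$ give
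\begin{align}
H(T^n|T'^n)\le n\phi,\qquad H(T'^n|T^n)\le n\phi\label{eq:fano}
\end{align}
for every function $T$ of $(\tX,O)$. Using \eqref{eq:fano} with $T=Z_j$ and $T=(X,Z_j)$, we obtain
\begin{align}
I(X'^n;W|Z_j'^n)=H(W|Z_j'^n)-H(W|X'^n,Z_j'^n)\le I_Q(X^n;W|Z_j^n)+2n\phi.\label{eq:primedleak}
\end{align}
Let $\hX^n$ still be the output of the original decoder on $(W,K,Y^n)$, and put $\Gamma=(W,K,Y'^n)$. Then
\begin{align}
\E\,d(\tX'^n,\hX^n)\le\E_Q\,d(\tX^n,\hX^n)+p\,d_{\max},\qquad H(\hX^n|\Gamma)\le H(Y^n|Y'^n)\le n\phi.\label{eq:genie}
\end{align}

\emph{Step 2: Constructing a decoder.} A decoder for the primed source knows $\Gamma$ but may be unable to compute $\hX^n$. We use the pinning argument of \cite{Montanari,RT}. Let $b=\lceil n\phi^{1/3}\rceil$. Let $J_1,\dots,J_b$ be uniform on $[1:n]$, independent of each other and of everything else, and put $A_t=(J_t,\tX'_{J_t})$. By \eqref{eq:genie},
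\begin{align*}
n\phi\ge I(\hX^n;A^b|\Gamma)=\sum_{t=1}^b\frac1n\sum_{i=1}^nI(\hX^n;\tX_i'|\Gamma,A^{t-1}).
\end{align*}
Choose $t$ with the smallest summand, and then the best realization of $(J_1,\dots,J_{t-1})$. This gives a fixed set $\mathcal J\subseteq[1:n]$ with $|\mathcal J|\le b-1\le n\phi^{1/3}$ and
\begin{align}
\frac1n\sum_{i=1}^nI(\hX_i;\tX_i'|\Gamma,\tX'_{\mathcal J})\le\phi^{2/3}.\label{eq:pinned}
\end{align}

The new encoder sends $(W,\tX'_{\mathcal J})$. This adds at most $n\phi^{1/3}\log s$ to the message length and to each leakage in \eqref{eq:primedleak}. The new decoder draws its $i$th output from the conditional law of $\hX_i$ given $(\Gamma,\tX'_{\mathcal J})$. By Pinsker's inequality, the joint law of this output and $\tX_i'$ is within total variation $I(\hX_i;\tX_i'|\Gamma,\tX'_{\mathcal J})^{1/2}$ of the law of $(\hX_i,\tX_i')$. By \eqref{eq:genie}, \eqref{eq:pinned}, and Jensen's inequality, the new expected distortion is at most
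\begin{align*}
\E_Q\,d(\tX^n,\hX^n)+(p+\phi^{1/3})d_{\max}.
\end{align*}
The best deterministic decoder with the same inputs does at least as well.

Finally, $\phi=O(\sqrt\gamma\log(1/\gamma))$, so $p$, $\phi$, and $\phi^{1/3}$ are all $O(\gamma^{1/7})$. Theorem~\ref{thm:universal}(b), applied to the new code, proves the lemma.
\end{IEEEproof}

Now let $(\Rw,\bL,D)\in\RD(\epsilon)$. For small $\delta>0$, take a code as in Definition~\ref{def:lossy}. Let $\mathcal E=\{d(\tX^n,\hX^n)\le D+\delta\}$ and $Q=P(\cdot|\mathcal E)$. Then $P(\mathcal E)\ge1-\epsilon-\delta$ and $\E_Q\,d(\tX^n,\hX^n)\le D+\delta$. Since $n\ge1/\delta$,
\begin{align*}
\KL(Q\|P)=\log\frac1{P(\mathcal E)}\le n\gamma,\qquad\text{where }\gamma=\delta\log\frac1{1-\epsilon-\delta}.
\end{align*}
Writing $1_{\mathcal E}$ for the indicator of $\mathcal E$, we also have
\begin{align*}
P(\mathcal E)\,I_Q(X^n;W|Z_j^n)\le I_P(X^n;W|Z_j^n,1_{\mathcal E})\le I_P(X^n;W|Z_j^n)+1\le n(L_{j,X}+2\delta).
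\end{align*}
Apply Lemma~\ref{lem:repair} and let $\delta\to0$, so that $\gamma\to0$. The set $\mathcal R^*$ is closed and is preserved when coordinates increase. Hence $(\Rw,\bL/(1-\epsilon),D)\in\mathcal R^*$, which completes the proof of \eqref{eq:epsregion}.\hfill$\blacksquare$

\subsection{Proof for Theorem~\ref{thm:strong}}
Put $c=\min\{\frac1{16},(c_0+1)^{-7}\}$ and $\gamma=c\Delta^7$. Let $\mathcal E$ be the event in \eqref{eq:strong}, and suppose that $P(\mathcal E)>2^{-n\gamma}$. Then $Q=P(\cdot|\mathcal E)$ satisfies $\KL(Q\|P)\le n\gamma$ and $\E_Q\,d(\tX^n,\hX^n)\le D$. For each $j$ and $X\in\mathcal F$,
\begin{align*}
I_Q(X^n;W|Z_j^n)&=\E_Q\,\imath_{j,X}+\E_Q\,\KL\big(Q_{W|X^nZ_j^n}\big\|P_{W|X^nZ_j^n}\big)-\E_Q\,\KL\big(Q_{W|Z_j^n}\big\|P_{W|Z_j^n}\big)\\
&\le nL_{j,X}+n\gamma,
\end{align*}
because the first divergence term is at most $\KL(Q\|P)$. Since $\gamma+c_0\gamma^{1/7}\le(c_0+1)\gamma^{1/7}\le\Delta$, Lemma~\ref{lem:repair} gives $(\Rw,\bL,D)+\Delta\mathbf 1\in\mathcal R^*=\RD$. This contradicts the hypothesis.\hfill$\blacksquare$

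\end{document}
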